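\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Gaussian Network Maximal Correlation and Max-Cut:\\ The Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network Maximal Correlation (NMC) is the largest total correlation along the edges of a graph that can be obtained by transforming each variable separately. For jointly Gaussian variables, restricting to linear transformations gives a Max-Cut problem with signed weights. We determine exactly how much this restriction can lose. For every graph and every correlation matrix, NMC is at most $\kappa$ times the Max-Cut value, where $\kappa$ is the supremum of an explicit function of two real variables; numerically, $\kappa\approx1.607$. We prove that no smaller constant works. More generally, we find the optimal constant when the edge correlations are bounded in absolute value by $r$. It is strictly larger than $\pi/2$ for every $r>0$ and tends to $\pi/2$ as $r\to0$. We also give a condition on cuts under which the two values are equal. This repairs the Gaussian theorem of Feizi, Makhdoumi, Duffy, Kellis and M\'edard, whose hypotheses we show to be insufficient, and extends it to all graphs.
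\end{abstract}

\section{Introduction}

A standard way to measure nonlinear dependence between two random variables is to transform each of them so that their correlation becomes as large as possible. The resulting quantity is the maximal correlation \cite{gebelein,renyi}. For a Gaussian pair, linear transformations are optimal \cite{gebelein,lancaster}. With more than two variables, one transformation has to serve several pairs at once. Problems of this kind appear in de Leeuw's work on optimal scaling \cite{deleeuw}, and Feizi et al.\ \cite{nmc} formulated the following version on a graph.

\begin{definition}[Network Maximal Correlation \cite{nmc}]
Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$. The NMC of random variables $X_1,\dots,X_n$ on $G$ is
\begin{equation}\label{eq:nmc}
\rho_G\triangleq\sup_{\phi_1,\dots,\phi_n}\ \sum_{\{i,j\}\in E}\EE[\phi_i(X_i)\phi_j(X_j)],
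\end{equation}
where the $\phi_i$ are Borel functions with $\EE[\phi_i(X_i)]=0$ and $\EE[\phi_i(X_i)^2]=1$.
\end{definition}

Throughout this paper the $X_i$ are jointly Gaussian, centered and of variance one, and $\rho_{ij}=\EE[X_iX_j]$. The feasible linear transformations are $\phi_i(x)=\pm x$, so the best linear value is
\begin{equation}\label{eq:maxcut}
\ell_G\triangleq\max_{s\in\{-1,1\}^n}\ \sum_{\{i,j\}\in E}\rho_{ij}s_is_j .
\end{equation}
As in \cite{nmc}, we call \eqref{eq:maxcut} the Max-Cut optimization. Averaging over $s$ shows that $\ell_G\ge0$.

The main Gaussian result of Feizi et al.\ \cite[Theorem 7]{nmc} concerns the complete graph. It asserts that the functions $\phi_i(x)=s_ix$ solve \eqref{eq:nmc}, so that $\rho_G=\ell_G$, whenever
\begin{equation}\label{eq:old}
\sum_{j\ne i}(1-s_is_j)\rho_{ij}\ge0
\quad\text{and}\quad
\sum_{j\ne i}s_is_j\rho_{ij}\ge\sum_{j\ne i}\rho_{ij}^2
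\qquad\text{for all }i.
\end{equation}
It gives no comparison between $\rho_G$ and $\ell_G$ when \eqref{eq:old} fails. The assertion also needs a stronger hypothesis, as we show in Example~\ref{ex:counter}.

The closest later work is that of Guo and Zhang \cite{guozhang}. They proved that linear functions are always optimal if the $n$ variance constraints in \eqref{eq:nmc} are replaced by one constraint on the sum of the variances. Their theorem allows weights, and optimizing these bounds $\rho_G$ by the usual semidefinite relaxation of \eqref{eq:maxcut}. The Grothendieck inequality for graphs \cite{cw,ammn} then gives $\rho_G\le O(\log n)\,\ell_G$. This route cannot give a constant, since the relaxation can exceed $\ell_G$ by a factor of order $\log n$ \cite{ammn}. We know of no earlier bound on $\rho_G/\ell_G$ that is uniform over graphs.

Our main result is that, with no assumption on the graph or the correlations,
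\[
\ell_G\le\rho_G\le\kappa\,\ell_G ,
\]
and that the best possible constant is
\begin{equation}\label{eq:kappa-intro}
\kappa=1+\sup_{0<\theta\le\pi/2,\ t\ge0}\ \frac1\theta\left(2\pi\,\Phi(t)\Phi(-t)\sin\theta-\int_0^\theta e^{-t^2/(1-\sin u)}\,du\right)\approx1.607 .
\end{equation}
Here $\Phi$ is the standard normal distribution function.

In Section~\ref{sec:form}, we reduce \eqref{eq:nmc} to an optimization with one real parameter per node. The reduction rests on a bound for the higher Hermite terms that is also used in the proof of \cite[Theorem 1]{guozhang}.

In Section~\ref{sec:main}, we state the main theorem, with the optimal constant for each bound on the edge correlations. The upper bound mixes hyperplane rounding \cite{gw} with the mean-preserving threshold rounding of Raghavendra and Tan \cite{rt}; distributions over threshold roundings go back to Lewin, Livnat and Zwick \cite{llz}. The lower bound builds a graph on Gaussian space and applies Borell's inequality \cite{borell}, in the manner of the Max-Cut integrality gaps of \cite{fs,ko,ow}. Two new steps make the bounds meet. The first shows that the worst edge for the rounding has thresholds of equal magnitude at its ends. The second is a construction in which weakly correlated edges make the two branches of the rounding asymptotically optimal at the same time.

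In Section~\ref{sec:exact}, we give a sufficient condition for $\rho_G=\ell_G$. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:proofs} contains the proofs.

\section{NMC for Gaussian Variables}\label{sec:form}

\subsection{Review of the Hermite Expansion}
Let $H_0,H_1,\dots$ be the Hermite polynomials, normalized to form an orthonormal basis for the standard normal law. Thus $H_1(x)=x$ and $H_2(x)=(x^2-1)/\sqrt2$. They satisfy \cite{lancaster}
\begin{equation}\label{eq:hermite}
\EE[H_k(X_i)H_l(X_j)]=\rho_{ij}^k\,\mathbf 1\{k=l\}.
\end{equation}

\subsection{A Finite-Dimensional Formulation}
For $\sigma,a,a'\in[-1,1]$, put
\[
F(\sigma;a,a')\triangleq\sigma aa'+\sigma^2\sqrt{1-a^2}\sqrt{1-a'^2}.
\]

\begin{proposition}\label{prop:quad}
For every graph and every correlation matrix,
\begin{equation}\label{eq:quad}
\rho_G=\max_{a\in[-1,1]^n}\ \sum_{\{i,j\}\in E}F(\rho_{ij};a_i,a_j).
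\end{equation}
If $a$ attains this maximum, the polynomials $\phi_i=a_iH_1+\sqrt{1-a_i^2}\,H_2$ solve \eqref{eq:nmc}.
\end{proposition}
\begin{proof}
See Section~\ref{pf:quad}.
\end{proof}

This already gives some universal constant. The first terms of $F$ sum to at most $\ell_G$, because a multilinear function on a cube is maximized at a vertex. The second terms sum to at most $\sum_E\rho_{ij}^2$. The random signs $\sgn X_i$ show that $\ell_G\ge\frac2\pi\sum_E\rho_{ij}\arcsin\rho_{ij}\ge\frac2\pi\sum_E\rho_{ij}^2$, a familiar use of hyperplane rounding (see, e.g., \cite{bjs}). Hence $\rho_G\le(1+\pi/2)\ell_G$. To find the optimal constant, the two terms of $F$ must be rounded together.

\section{The Sharp Comparison Between NMC and Max-Cut}\label{sec:main}

\subsection{General Graphs}
Let $\psi(t)\triangleq2\Phi(t)-1$. For $0<\theta\le\pi/2$, $t\ge0$ and $0<r\le1$, define
\begin{align}
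k(\theta,t)&\triangleq1+\frac1\theta\left(\frac\pi2\bigl(1-\psi(t)^2\bigr)\sin\theta-\int_0^\theta e^{-t^2/(1-\sin u)}\,du\right),\label{eq:k}\\
\kappa(r)&\triangleq\sup\{k(\theta,t):0<\theta\le\arcsin r,\ t\ge0\}.\nonumber
\end{align}
The constant in \eqref{eq:kappa-intro} is $\kappa=\kappa(1)$. Since $k\le1+\pi/2$ and $k(\theta,0)=\pi\sin\theta/(2\theta)$, each $\kappa(r)$ is finite and at least $\pi/2$.

\begin{theorem}\label{thm:main}
Let $0<r\le1$.
\begin{itemize}
\item[(i)] For every graph $G$ and all jointly Gaussian variables with $|\rho_{ij}|\le r$ on the edges of $G$,
\[
\ell_G\le\rho_G\le\kappa(r)\,\ell_G .
\]
\item[(ii)] For every $\kappa'<\kappa(r)$ there are a finite simple unweighted graph $G$ and jointly Gaussian variables, with a positive definite correlation matrix and with $|\rho_{ij}|<r$ on the edges, such that $\rho_G>\kappa'\ell_G$.
\end{itemize}
\end{theorem}
\begin{proof}
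Part (i) is proved in Section~\ref{pf:upper} and part (ii) in Section~\ref{pf:lower}.
\end{proof}

Part (i) is constructive. Given feasible transformations $\phi_1,\dots,\phi_n$, choose signs as follows.
\begin{itemize}
\item[(1)] Compute $a_i=\EE[X_i\phi_i(X_i)]$, and draw one sample $(x_1,\dots,x_n)$ of $(X_1,\dots,X_n)$.
\item[(2)] With probability $1/\kappa(r)$, set $s_i=\sgn(x_i+\psi^{-1}(a_i))$ for all $i$, where $\psi^{-1}(\pm1)=\pm\infty$.
\item[(3)] Otherwise, set $s_i=\sgn x_i$ for all $i$.
\end{itemize}
The proof shows that $\EE[\phi_i(X_i)\phi_j(X_j)]\le\kappa(r)\,\rho_{ij}\EE[s_is_j]$ on every edge separately. Part (i) therefore also holds for graphs with nonnegative edge weights.

Numerical maximization of \eqref{eq:k} gives $\kappa\approx1.607$, near $\sin\theta=0.79$ and $t=0.74$. These decimals are not used in any proof. The following bounds need no numerical integration.

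\begin{proposition}\label{prop:const}
We have
\[
1.602<1+\tfrac94(2-\sqrt3)\le\kappa\le\tfrac{4\pi}7<1.8 .
\]
Moreover, $\kappa(r)>\pi/2$ for every $r>0$, and $\kappa(r)\to\pi/2$ as $r\to0$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:const}.
\end{proof}

\subsection{Complete Graphs}
On a complete graph, twice the objective of \eqref{eq:nmc}, plus $n$, is the variance of $\sum_i\phi_i(X_i)$. Proposition~\ref{prop:quad} then allows us to use the classical positive semidefinite Grothendieck inequality \cite{rietz,nesterov} and Grothendieck's example for its sharpness \cite{groth}.

\begin{proposition}\label{prop:complete}
If $G$ is complete, then
\[
\rho_G\le\frac\pi2\,\ell_G+\frac{\pi-2}4\,n .
\]
For any constants $c<\pi/2$ and $c'$, the inequality $\rho_G\le c\,\ell_G+c'n$ fails for some Gaussian variables on a complete graph.
\end{proposition}
\begin{proof}
See Section~\ref{pf:complete}.
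\end{proof}

\section{Optimality of Linear Transformations}\label{sec:exact}

For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. The second inequality in \eqref{eq:old} is a condition on the cuts $\partial\{i\}$. Imposing it on all cuts gives a valid criterion on any graph, and the first inequality is then not needed.

\begin{theorem}\label{thm:cut}
Let $s\in\{-1,1\}^n$ satisfy
\begin{equation}\label{eq:cut}
\sum_{\{i,j\}\in\partial U}s_is_j\rho_{ij}\ \ge\sum_{\{i,j\}\in\partial U}\rho_{ij}^2\qquad\text{for all }U\subseteq V .
\end{equation}
Then $\phi_i(x)=s_ix$ solves \eqref{eq:nmc}, and $\rho_G=\ell_G$. If \eqref{eq:cut} is strict for all $U\ne\emptyset,V$, this solution is unique up to null sets and a common change of sign.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cut}.
\end{proof}

Uniqueness is useful in the inference problem of \cite[Section 6.1]{nmc}, where one observes $Y_i=T_i(X_i)$ for unknown Borel bijections $T_i$. Functions of $Y_i$ and functions of $X_i$ give the same random variables. Under the strict form of \eqref{eq:cut}, \emph{every} NMC solution for the $Y_i$ therefore has correlation matrix $(s_is_j\rho_{ij})$. If this matrix is invertible, its inverse has the same zero pattern as the precision matrix of the $X_i$, and so identifies their graphical model.

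\section{Illustration of the Results}\label{sec:ex}

\begin{example}[Nonlinear transformations can help]
On a triangle with all correlations equal to $-1/2$, we have $\ell_G=1/2$. The choice $\phi_i=H_2$ has value $3/4$.
\end{example}

\begin{example}[The conditions \eqref{eq:old} are not sufficient]\label{ex:counter}
On the complete graph with four nodes, let $\rho_{12}=\rho_{34}=0.5$, and let the other four correlations be $-0.1$. The correlation matrix is strictly diagonally dominant, hence positive definite. For $s=(1,1,1,1)$, the conditions \eqref{eq:old} read $0\ge0$ and $0.3\ge0.27$. However, $s$ has value $0.6$, while $(1,1,-1,-1)$ has value $1.4$. The faulty step in \cite{nmc} is the use of Gerschgorin's theorem, which requires the absolute values of the off-diagonal entries.
\end{example}

\begin{example}[Theorem~\ref{thm:cut} does not follow from the semidefinite bound]
On a triangle, let $\rho_{12}=\rho_{13}=1/5$ and $\rho_{23}=-1/8$. Condition \eqref{eq:cut} holds strictly for $s=(1,1,1)$, so $\rho_G=\ell_G=0.275$. The semidefinite relaxation replaces the signs in \eqref{eq:maxcut} by unit vectors. Planar vectors at angles $0$ and $\pm\arccos(4/5)$ give the larger value $0.285$.
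\end{example}

\begin{example}[The right side of \eqref{eq:cut} cannot be scaled down]
Given $0<\nu<1$, choose $\eta>0$ with $\eta+\nu\eta^2<1-\nu$, and put $\delta=\arccos(-\eta)/(n-1)$. On the $n$-cycle, let $X_i=Z\cos(i\delta)+Z'\sin(i\delta)$ with $Z,Z'$ independent standard normal. The edges $\{i,i+1\}$ have correlation $\cos\delta$, and the edge $\{1,n\}$ has correlation $-\eta$. Every nontrivial cut contains an edge of the first kind. So for large $n$ we have $\sum_{\partial U}\rho_{ij}\ge\nu\sum_{\partial U}\rho_{ij}^2$ for all $U$. But $\sum_E(\rho_{ij}-\rho_{ij}^2)\to-\eta-\eta^2<0$, so $\phi_i=H_2$ is better than $\phi_i=H_1$.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:quad}}\label{pf:quad}
A feasible $\phi_i$ has an expansion $\sum_{k\ge1}a_{i,k}H_k$ with $\sum_ka_{i,k}^2=1$. Put $a_i=a_{i,1}=\EE[X_i\phi_i(X_i)]$. By \eqref{eq:hermite} and the Cauchy--Schwarz inequality,
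\begin{equation}\label{eq:edge}
\EE[\phi_i(X_i)\phi_j(X_j)]\le\rho_{ij}a_ia_j+\rho_{ij}^2\sum_{k\ge2}|a_{i,k}a_{j,k}|\le F(\rho_{ij};a_i,a_j).
\end{equation}
For any $a\in[-1,1]^n$, the functions $a_iH_1+\sqrt{1-a_i^2}\,H_2$ are feasible and give equality on all edges. The maximum in \eqref{eq:quad} exists by compactness. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{pf:upper}

For $a\in[-1,1]$, let $f_a(x)=\sgn(x+\psi^{-1}(a))$. Its mean under the standard normal law is $a$. For standard jointly normal $Z,Z'$ with correlation $\rho$, define
\[
C_\rho(a,a')\triangleq\Cov\bigl(f_a(Z),f_{a'}(Z')\bigr).
\]
This is continuous in $(\rho,a,a')\in[-1,1]^3$. Since $f_{-a}(x)=-f_a(-x)$ almost everywhere,
\begin{equation}\label{eq:sym}
C_\rho(-a,-a')=C_\rho(a,a'),\qquad C_{-\rho}(a,a')=-C_\rho(a,-a').
\end{equation}
The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate normal density \cite{plackett}. Hence, for $0<\rho\le1$ and $t,t'\in\RR$,
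\begin{equation}\label{eq:plackett}
C_\rho\bigl(\psi(t),-\psi(t')\bigr)=\int_0^\rho K_x(t,t')\,dx,\qquad
K_x(t,t')\triangleq\frac{2}{\pi\sqrt{1-x^2}}\exp\left(-\frac{t^2+2xtt'+t'^2}{2(1-x^2)}\right).
\end{equation}
For $0<\rho\le1$, put
\[
c_\rho\triangleq C_\rho(0,0)=\frac2\pi\arcsin\rho,\qquad
D_\rho(a,a')\triangleq\rho\sqrt{1-a^2}\sqrt{1-a'^2}-C_\rho(a,-a').
\]
Taking $t'=t$ and $x=\sin u$ in \eqref{eq:plackett} gives
\begin{equation}\label{eq:kD}
k(\arcsin\rho,t)=1+\frac{D_\rho(a,a)}{c_\rho},\qquad a=\psi(t).
\end{equation}
Thus the definition of $\kappa(r)$ controls $D_\rho$ on the diagonal. We need the same bound off the diagonal, and we derive it from an inequality in one variable.

\begin{lemma}\label{lem:h}
Let $\beta(t)=\sqrt{1-\psi(t)^2}$ and $h=-\beta'/\beta$. For all real $t$,
\[
\beta(t)\bigl(1-h'(t)\bigr)\le1-\frac2\pi .
\]
\end{lemma}
\begin{proof}
Both $\beta$ and $h'$ are even, so let $t\ge0$. We use the classical identity
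\begin{equation}\label{eq:beta}
\beta(t)^2=\frac4\pi\int_0^1\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .
\end{equation}
Indeed, both sides equal $1$ at $t=0$ and have derivative $-\frac4\pi e^{-t^2/2}\int_0^te^{-z^2/2}dz$. In particular, $\beta(t)\le e^{-t^2/4}$.

Let $p_t$ be the probability density on $[0,1]$ proportional to the integrand in \eqref{eq:beta}. Let $\mu(t)$ and $v(t)$ be the mean and the variance of $y^2$ under $p_t$. Differentiation gives
\[
2h(t)=t\bigl(1+\mu(t)\bigr),\qquad\mu'(t)=-t\,v(t),
\]
and direct integration gives $1+\mu(0)=4/\pi$. Since $p_t$ is decreasing,
\[
\int_0^1y^2\left(y^2-\tfrac35\right)p_t(y)\,dy\le p_t\left(\sqrt{3/5}\right)\int_0^1y^2\left(y^2-\tfrac35\right)dy=0 .
\]
Therefore $v\le\frac35\mu-\mu^2\le\frac9{100}$ for every $t$. It follows that $1+\mu(t)\ge\frac4\pi-\frac9{200}t^2$, and
\[
2h'(t)=1+\mu(t)-t^2v(t)\ge\frac4\pi-\frac{27}{200}t^2 .
\]
As $1-2/\pi>27/100$, we conclude that
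\[
1-h'(t)\le\left(1-\frac2\pi\right)\left(1+\frac{t^2}4\right)\le\left(1-\frac2\pi\right)e^{t^2/4}\le\frac{1-2/\pi}{\beta(t)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:diag}
For $0<\rho\le r$ and all $a,a'\in[-1,1]$, we have $D_\rho(a,a')\le(\kappa(r)-1)\,c_\rho$.
\end{lemma}
\begin{proof}
By continuity we may assume $\rho<1$. The function $D_\rho$ is continuous on $[-1,1]^2$ and vanishes on the boundary. We may thus assume that its maximum is attained at an interior point $(\psi(t),\psi(t'))$. If $t=t'$, the claim follows from \eqref{eq:sym}, \eqref{eq:kD} and the definition of $\kappa(r)$.

Suppose $t\ne t'$. The maximum equals $P-C$, where $P=\rho\beta(t)\beta(t')$ and $C$ is the integral in \eqref{eq:plackett}. Both partial derivatives vanish, which means that
\[
Ph(t)=\int_0^\rho\frac{t+xt'}{1-x^2}\,K_x(t,t')\,dx,\qquad
Ph(t')=\int_0^\rho\frac{t'+xt}{1-x^2}\,K_x(t,t')\,dx .
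\]
Subtract these equations and divide by $t-t'$. By the mean value theorem, some $\xi$ between $t$ and $t'$ satisfies
\[
Ph'(\xi)=\int_0^\rho\frac{K_x(t,t')}{1+x}\,dx\le C .
\]
The function $\beta$ is at most $1$ and decreases in $|t|$, and $|\xi|\le\max\{|t|,|t'|\}$. Hence $P\le\rho\beta(\xi)$. Lemma~\ref{lem:h} now gives
\[
P-C\le P\bigl(1-h'(\xi)\bigr)\le\frac{P}{\beta(\xi)}\left(1-\frac2\pi\right)\le\rho\left(1-\frac2\pi\right)\le\left(\frac\pi2-1\right)c_\rho ,
\]
where the last step is $\rho\le\arcsin\rho$. Since $\kappa(r)\ge\pi/2$, the lemma follows.
\end{proof}

To prove part (i), fix $a\in[-1,1]^n$. With probability $1/\kappa(r)$ let $s_i=f_{a_i}(X_i)$ for all $i$, and otherwise let $s_i=f_0(X_i)$ for all $i$. Consider an edge with $\rho\triangleq|\rho_{ij}|>0$, and let $\varepsilon=\sgn\rho_{ij}$. By \eqref{eq:sym} and Lemma~\ref{lem:diag},
\begin{align*}
\kappa(r)\,\rho_{ij}\EE[s_is_j]
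&=\rho_{ij}a_ia_j+\rho\,C_\rho(a_i,\varepsilon a_j)+(\kappa(r)-1)\rho\,c_\rho\\
&=F(\rho_{ij};a_i,a_j)+\rho\bigl[(\kappa(r)-1)c_\rho-D_\rho(a_i,-\varepsilon a_j)\bigr]\\
&\ge F(\rho_{ij};a_i,a_j).
\end{align*}
If $\rho_{ij}=0$, both sides vanish. The sum of the left sides over the edges is at most $\kappa(r)\ell_G$, so Proposition~\ref{prop:quad} gives $\rho_G\le\kappa(r)\ell_G$. The inequality $\ell_G\le\rho_G$ holds because the functions $\pm x$ are feasible. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{pf:lower}

Write $\EE_\sigma$ for the expectation over standard Gaussian vectors $x,y\in\RR^d$ whose coordinate pairs $(x_l,y_l)$ are independent and jointly normal with correlation $\sigma$. Let $g,g':\RR^d\to\{-1,1\}$ be measurable, with Gaussian means $m,m'$. We use two known facts:
\begin{align}
\bigl|\EE_\sigma[g(x)g'(y)]-mm'\bigr|&\le|\sigma|,&&|\sigma|<1,\label{eq:geb}\\
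\EE_\rho[g(x)g'(y)]&\le mm'+C_\rho(m,m'),&&0<\rho<1.\label{eq:borell}
\end{align}
The first follows from the Hermite expansion in $d$ variables. The second is Borell's inequality \cite{borell} (see also \cite[Theorem 1.1]{mn}): among sets $A,B$ of given Gaussian measures, $\PP(x\in A,\,y\in B)$ is largest for parallel half-spaces.

We need two lemmas. The first describes the right side of \eqref{eq:borell} for opposite means.

\begin{lemma}\label{lem:convex}
Fix $0<\rho<1$, and let $S(m)=C_\rho(m,-m)-m^2$ and $\lambda=\sqrt{(1+\rho)/(1-\rho)}$. Then $S$ is even, $S(0)=c_\rho$, and
\[
0\le-S'(m)\le2\min\{1,\lambda m\},\qquad0\le m<1 .
\]
Moreover, $u\mapsto S(\sqrt u)$ is convex on $[0,1]$.
\end{lemma}
\begin{proof}
Evenness follows from \eqref{eq:sym}. Conditioning on $Z=-t$ gives
\[
\frac{\partial}{\partial t}\,\EE[\sgn(Z+t)\sgn(Z'+t')]=\psi'(t)\,\psi\left(\frac{t'-\rho t}{\sqrt{1-\rho^2}}\right),
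\]
and the same formula holds with $t$ and $t'$ exchanged. At $t'=-t$ the expectation equals $S(\psi(t))$. By the chain rule,
\[
S'(m)=-2Q(m),\qquad Q(m)\triangleq\psi\bigl(\lambda\psi^{-1}(m)\bigr).
\]
Now $Q(0)=0$, and $Q'(\psi(t))=\lambda e^{-(\lambda^2-1)t^2/2}$ decreases for $t\ge0$. So $Q$ is concave on $[0,1)$. Consequently $0\le Q(m)\le\min\{1,\lambda m\}$, and $Q(m)/m$ is nonincreasing. The derivative of $S(\sqrt u)$ is $-Q(\sqrt u)/\sqrt u$, which is therefore nondecreasing.
\end{proof}

The second lemma turns a weighted graph on two copies of Gaussian space into a finite unweighted instance. It follows the usual discretization argument \cite{fs,ow}.

\begin{lemma}\label{lem:finite}
Consider a finite list of quadruples $(p,q,\sigma,w)$ with $p,q\in\{1,2\}$, $|\sigma|<r$ and $w>0$. Suppose that, for every $d$ and all measurable $g_1,g_2:\RR^d\to\{-1,1\}$,
\begin{equation}\label{eq:L}
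\sum_{(p,q,\sigma,w)}w\,\sigma\,\EE_\sigma[g_p(x)g_q(y)]\le L .
\end{equation}
Let $\alpha_1,\alpha_2\in[-1,1]$ and $B=\sum_{(p,q,\sigma,w)}wF(\sigma;\alpha_p,\alpha_q)$. Then for every $\eta>0$ there are $T>0$, a finite simple graph $G$, and Gaussian variables with a positive definite correlation matrix and $|\rho_{ij}|<r$ on the edges, such that
\[
\ell_G\le T(L+\eta),\qquad\rho_G\ge T(B-\eta).
\]
\end{lemma}
\begin{proof}
By scaling, assume that the weights $w$ sum to $1$. Choose $0<\delta<\eta/10$ such that $|\sigma|+3\delta<r$ for all quadruples. We will use that $|F|\le1$ and that $F$ is $2$-Lipschitz in $\sigma$. Both follow from $|aa'|+\sqrt{1-a^2}\sqrt{1-a'^2}\le1$.

\emph{A weighted graph.} Write $\hat x=x/\|x\|$. By the law of large numbers we can fix $d$ so that, for each listed $\sigma$, the event $|\langle\hat x,\hat y\rangle-\sigma|\le\delta$ has probability at least $1-\delta$. Partition the unit sphere into finitely many Borel cells of diameter at most $\delta$, and pick a point $v_c$ in each cell $c$. Let $c(x)$ be the cell containing $\hat x$. The nodes are the pairs $i=(p,c)$ with $p\in\{1,2\}$; let $n_0$ be their number. For such a node set $a_i=\alpha_p$ and $X_i=\langle v_c,\Gamma\rangle$, where $\Gamma$ is one standard Gaussian vector in $\RR^d$.

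Choose a quadruple with probability $w$, draw $(x,y)$ with correlation $\sigma$, and put $I=(p,c(x))$ and $J=(q,c(y))$. Call the draw good if $|\rho_{IJ}-\sigma|\le3\delta$. This has probability at least $1-\delta$. A good draw has $|\rho_{IJ}|<r\le1$, and so $I\ne J$. For $i<j$ let
\[
w_{ij}=\PP\bigl(\text{the draw is good and }\{I,J\}=\{i,j\}\bigr).
\]
Given signs $s_i$, apply \eqref{eq:L} to $g_p(x)=s_{(p,c(x))}$ to obtain
\begin{equation}\label{eq:wL}
\sum_{i<j}w_{ij}\rho_{ij}s_is_j\le\EE[\sigma s_Is_J]+4\delta\le L+4\delta .
\end{equation}
By multilinearity, the left side is at most $L+4\delta$ for all $s\in[-1,1]^{n_0}$. On a good draw we have $|(1-\delta)\rho_{IJ}-\sigma|\le4\delta$, so also
\begin{equation}\label{eq:wB}
\sum_{i<j}w_{ij}F\bigl((1-\delta)\rho_{ij};a_i,a_j\bigr)\ge B-9\delta .
\end{equation}

\emph{Removing the weights.} Replace node $i$ by $N$ nodes carrying the variables $\sqrt{1-\delta}\,X_i+\sqrt\delta\,Z_{i,l}$, $1\le l\le N$, where the $Z_{i,l}$ are new independent standard normal variables. The resulting correlation matrix is positive definite. For $i<j$, join each copy of $i$ to each copy of $j$ independently with probability $w_{ij}$. Such an edge has correlation $(1-\delta)\rho_{ij}$, of absolute value less than $r$.

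Fix signs on the $n_0N$ nodes, and let $\bar s_i$ be their average over the copies of $i$. The expected objective of \eqref{eq:maxcut} is $N^2$ times the left side of \eqref{eq:wL} at the point $\sqrt{1-\delta}\,\bar s$. It is thus at most $N^2(L+4\delta)$. If every copy of $i$ is given the parameter $a_i$, then by \eqref{eq:wB} the expected objective of \eqref{eq:quad} is at least $N^2(B-9\delta)$.

Each of these $2^{n_0N}+1$ objectives is a sum of at most $n_0^2N^2/2$ independent terms, each ranging over an interval of length at most $1$. By Hoeffding's inequality, each objective deviates from its mean by more than $\delta N^2$ with probability at most $2\exp(-4\delta^2N^2/n_0^2)$. For large $N$, a union bound gives a graph with no such deviation. For this graph, $\ell_G\le N^2(L+5\delta)$ and $\rho_G\ge N^2(B-10\delta)$.
\end{proof}

We now give the construction. Fix $0<\rho<r$ and $0<a<1$. With $S$ as in Lemma~\ref{lem:convex}, put
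\[
\tau=\frac{c_\rho-S(a)}{a^2}\ge0 .
\]
Convexity of $S(\sqrt u)$ on $[0,a^2]$ gives
\begin{equation}\label{eq:chord}
S(az)+\tau a^2z^2\le c_\rho,\qquad-1\le z\le1 .
\end{equation}
Take $M>\tau$ so large that $\epsilon\triangleq M^{-2}<r$, and use the four quadruples
\[
\left(1,1,-\rho,\frac1\rho\right),\quad
\left(1,1,-\epsilon,\frac M\epsilon\right),\quad
\left(1,2,\epsilon,\frac{2Ma}\epsilon\right),\quad
\left(2,2,-\epsilon,\frac{(M-\tau)a^2}\epsilon\right).
\]

\emph{The linear value.} Let $g_1,g_2$ have means $m,z$. The first quadruple contributes
\[
-\EE_{-\rho}[g_1(x)g_1(y)]=\EE_\rho\bigl[g_1(x)\cdot(-g_1(-y))\bigr]\le S(m)
\]
to \eqref{eq:L}, by \eqref{eq:borell}. By \eqref{eq:geb}, the other three contribute at most
\[
-Mm^2+2Mamz-(M-\tau)a^2z^2+4M\epsilon=\tau a^2z^2-M(m-az)^2+\frac4M .
\]
Lemma~\ref{lem:convex} shows that $S$ is $2$-Lipschitz. Together with \eqref{eq:chord}, this bounds the total by
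\[
c_\rho+2|m-az|-M(m-az)^2+\frac4M\le c_\rho+\frac5M .
\]
So \eqref{eq:L} holds with $L=c_\rho+5/M$.

\emph{The nonlinear value.} Take $\alpha_1=a$ and $\alpha_2=1$. For the last three quadruples we drop the second term of $F$, which is nonnegative. This gives
\begin{align*}
B&\ge-a^2+\rho(1-a^2)-Ma^2+2Ma^2-(M-\tau)a^2\\
&=\rho(1-a^2)-a^2+c_\rho-S(a)=c_\rho+D_\rho(a,a).
\end{align*}

Finally, let $\kappa'<\kappa(r)$; we may assume $\kappa'>0$. By \eqref{eq:kD} and the continuity of $k$, we can choose $\rho\in(0,r)$ and $a\in(0,1)$ with $c_\rho+D_\rho(a,a)>\kappa'c_\rho$. For large $M$ and small $\eta$ we then have $B-\eta>\kappa'(L+\eta)$. Lemma~\ref{lem:finite} gives an instance with $\rho_G>\kappa'\ell_G$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}\label{pf:const}
Let $\rho=\sin\theta<1$ and $a=\psi(t)$. By \eqref{eq:kD},
\begin{equation}\label{eq:ck}
c_\rho\,k(\theta,t)=c_\rho+\rho-(1+\rho)a^2-S(a).
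\end{equation}
Two random signs with means $a$ and $-a$ differ with probability at least $a$, so $S(a)\le1-2a$. At $a=1/(1+\rho)$, this gives $k\ge1+\rho^2/((1+\rho)c_\rho)$. For $\rho=\sqrt3/2$ we have $c_\rho=2/3$, and the bound equals $1+\frac94(2-\sqrt3)$.

For the upper bound, the right side of \eqref{eq:ck} equals $\rho$ at $a=0$. By Lemma~\ref{lem:convex}, its derivative in $a$ is at most $2\min\{1,\lambda a\}-2(1+\rho)a$, where $\lambda=(1+\rho)/\cos\theta$. The graph of the positive part of this function is a triangle with base $1/(1+\rho)$ and height $2(1-\cos\theta)$. Hence
\begin{equation}\label{eq:kup}
k(\theta,t)\le\frac\pi{2\theta}\left(\sin\theta+\frac{1-\cos\theta}{1+\sin\theta}\right),
\end{equation}
and this extends to $\theta=\pi/2$ by continuity. The right side tends to $\pi/2$ as $\theta\to0$, so $\kappa(r)\to\pi/2$ as $r\to0$.

Put $x=\tan(\theta/2)\in(0,1]$. Comparing derivatives shows that $\arctan x\ge3x/(3+x^2)$, so \eqref{eq:kup} gives
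\[
k(\theta,t)\le\frac\pi2\cdot\frac{3+x^2}3\left(\frac1{1+x^2}+\frac x{(1+x)^2}\right)\le\frac\pi2\cdot\frac87 .
\]
After clearing denominators, the last inequality reads $(3-15x+20x^2)+x^3(6+17x-7x^2)\ge0$. Both parentheses are positive on $[0,1]$.

Finally, $\frac\pi2(1-\psi(t)^2)=\frac\pi2-t^2+\frac13t^4+O(t^6)$. Taking $t^2=3\theta/2$ in \eqref{eq:k}, we get
\[
k(\theta,t)=\frac\pi2-\frac\pi{12}\theta^2+\frac12\theta t^2-\frac16t^4+O(\theta^3)
=\frac\pi2+\left(\frac38-\frac\pi{12}\right)\theta^2+O(\theta^3).
\]
The coefficient of $\theta^2$ is positive, so $\kappa(r)>\pi/2$ for every $r>0$. \qed

\subsection{Proof of Proposition~\ref{prop:complete}}\label{pf:complete}
The positive semidefinite Grothendieck inequality \cite{rietz,nesterov} states that
\[
\sum_{i,j}R_{ij}Y_{ij}\le\frac\pi2\max_{s\in\{-1,1\}^n}s^TRs
\]
for positive semidefinite matrices $R$ and $Y$ with $Y_{ii}=1$. Take $R=(\rho_{ij})$. Let $a$ maximize \eqref{eq:quad}, let $b_i=\sqrt{1-a_i^2}$, and take $Y_{ij}=a_ia_j+\rho_{ij}b_ib_j$. This matrix is positive semidefinite with unit diagonal. We obtain $2\rho_G+n\le\frac\pi2(2\ell_G+n)$, which is the stated bound.

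For sharpness, fix $d$ and let $\rho_{ij}=\langle v_i,v_j\rangle$, where $v_1,v_2,\dots$ are independent uniform unit vectors in $\RR^d$. The choice $\phi_i=H_2$ gives
\[
2\rho_G+n\ge\Bigl\|\sum_{i\le n}v_iv_i^T\Bigr\|_F^2\ge\frac{n^2}d ,
\]
because this $d\times d$ matrix has trace $n$. Let $\gamma_d=\EE|\langle v_1,u\rangle|$ for a unit vector $u$. By the uniform law of large numbers on the sphere, almost surely
\[
2\ell_G+n=\max_{\|u\|=1}\Bigl(\sum_{i\le n}|\langle v_i,u\rangle|\Bigr)^2=\bigl(\gamma_d^2+o(1)\bigr)n^2 .
\]
Since $d\gamma_d^2\to2/\pi$ as $d\to\infty$, the claim follows by taking first $d$ and then $n$ large. \qed

\subsection{Proof of Theorem~\ref{thm:cut}}\label{pf:cut}
Let $\phi_1,\dots,\phi_n$ be feasible, and put $a_i=\EE[X_i\phi_i(X_i)]$. By the Cauchy--Schwarz inequality, $\sqrt{1-a_i^2}\sqrt{1-a_j^2}\le1-s_is_ja_ia_j$. Together with \eqref{eq:edge}, this gives
\[
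s_is_j\rho_{ij}-\EE[\phi_i(X_i)\phi_j(X_j)]\ge(s_is_j\rho_{ij}-\rho_{ij}^2)(1-s_is_ja_ia_j).
\]
Let $\zeta_1,\dots,\zeta_n$ be independent signs with $\EE[\zeta_i]=s_ia_i$, and let $U=\{i:\zeta_i=-1\}$. An edge $\{i,j\}$ lies in $\partial U$ with probability $(1-s_is_ja_ia_j)/2$. Summing over the edges and using \eqref{eq:cut},
\[
\sum_{\{i,j\}\in E}\Bigl(s_is_j\rho_{ij}-\EE[\phi_i(X_i)\phi_j(X_j)]\Bigr)\ge2\,\EE\Bigl[\sum_{\{i,j\}\in\partial U}(s_is_j\rho_{ij}-\rho_{ij}^2)\Bigr]\ge0 .
\]
This proves optimality. Under the strict condition, equality forces $U\in\{\emptyset,V\}$ almost surely. Independent signs that are almost surely equal are constant, so $a=s$ or $a=-s$. Then $|a_i|=1$, and $\phi_i(X_i)=a_iX_i$ almost surely for every $i$. \qed

\section{Discussion and Conclusion}

For Gaussian variables on an arbitrary network, polynomials of degree two attain the NMC, and the supremum of their gain over linear transformations is exactly the factor $\kappa$ in \eqref{eq:kappa-intro}. Under the cut condition \eqref{eq:cut} there is no gain.

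The extremal instances need the linear and quadratic parts together. If $a_i=0$ for all $i$, hyperplane rounding loses a factor of at most $\pi/2$, whereas $\kappa(r)>\pi/2$ for every $r>0$.

Theorem~\ref{thm:main} is sharp over the class of all graphs. It does not determine the constant for smaller classes. For complete graphs, Theorem~\ref{thm:main} and Proposition~\ref{prop:complete} place the best constant between $\pi/2$ and $\kappa$, and show that it is asymptotically $\pi/2$ when $\ell_G/n\to\infty$. We do not know whether the additive term in Proposition~\ref{prop:complete} can be removed.

\begin{thebibliography}{99}

\bibitem{gebelein} H.~Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, 1941.

\bibitem{renyi} A.~R\'enyi, ``On measures of dependence,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, 1959.

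\bibitem{lancaster} H.~O. Lancaster, ``Some properties of the bivariate normal distribution considered in the form of a contingency table,'' \emph{Biometrika}, vol.~44, 1957.

\bibitem{deleeuw} J.~de Leeuw, ``Multivariate analysis with optimal scaling,'' University of California eScholarship, item 3c0547bf.

\bibitem{nmc} S.~Feizi, A.~Makhdoumi, K.~Duffy, M.~Kellis, and M.~M\'edard, ``Network maximal correlation,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~4, no.~4, 2017. Numbering follows arXiv:1606.04789.

\bibitem{guozhang} Z.~Guo and C.-H. Zhang, ``Extreme eigenvalues of nonlinear correlation matrices with applications to additive models,'' \emph{Stochastic Process. Appl.}, vol.~150, 2022. arXiv:1904.12897.

\bibitem{cw} M.~Charikar and A.~Wirth, ``Maximizing quadratic programs: extending Grothendieck's inequality,'' in \emph{Proc. FOCS}, 2004.

\bibitem{ammn} N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor, ``Quadratic forms on graphs,'' \emph{Invent. Math.}, vol.~163, 2006.

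\bibitem{gw} M.~X. Goemans and D.~P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.

\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.

\bibitem{llz} M.~Lewin, D.~Livnat, and U.~Zwick, ``Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems,'' in \emph{Proc. IPCO}, 2002.

\bibitem{borell} C.~Borell, ``Geometric bounds on the Ornstein--Uhlenbeck velocity process,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~70, 1985.

\bibitem{fs} U.~Feige and G.~Schechtman, ``On the optimality of the random hyperplane rounding technique for MAX CUT,'' \emph{Random Structures Algorithms}, vol.~20, 2002.

\bibitem{ko} S.~Khot and R.~O'Donnell, ``SDP gaps and UGC-hardness for Max-Cut-Gain,'' \emph{Theory Comput.}, vol.~5, 2009.

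\bibitem{ow} R.~O'Donnell and Y.~Wu, ``An optimal SDP algorithm for Max-Cut, and equally optimal long code tests,'' in \emph{Proc. STOC}, 2008.

\bibitem{bjs} I.~Balla, O.~Janzer, and B.~Sudakov, ``On MaxCut and the Lov\'asz theta function,'' \emph{Proc. Amer. Math. Soc.}, vol.~152, 2024.

\bibitem{rietz} R.~E. Rietz, ``A proof of the Grothendieck inequality,'' \emph{Israel J. Math.}, vol.~19, 1974.

\bibitem{nesterov} Yu.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.

\bibitem{groth} A.~Grothendieck, ``R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques,'' \emph{Bol. Soc. Mat. S\~ao Paulo}, vol.~8, 1953.

\bibitem{plackett} R.~L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol.~41, 1954.

\bibitem{mn} E.~Mossel and J.~Neeman, ``Robust optimality of Gaussian noise stability,'' \emph{J. Eur. Math. Soc.}, vol.~17, 2015. arXiv:1210.4126.

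\end{thebibliography}

\end{document}
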